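# Sharp stability exponents for optimal control problems with state and mixed constraints of different orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stability of solutions of optimal control problems with several state constraints of arbitrary orders and with mixed constraints. We assume a continuous control, the strengthened Legendre–Clebsch condition, linear independence of the active constraints at their respective orders, a strong second-order condition, and state constraints that are inactive at both ends. The contact sets are otherwise arbitrary. An explicit matrix inequality, involving only the orders and the angles between constraint gradients, defines a critical exponent $\alpha^*<1/2$. Controls and multipliers depend Lipschitz continuously on the perturbation in every Morrey norm of exponent $\alpha>\alpha^*$. Over the class of problems with given orders and angles, $\alpha^*$ cannot be lowered. For pure state constraints of orders $q_i$, with Gram matrix $S$ of the active gradients, Lipschitz stability holds in $L^\infty$ if $((q_i+q_j)S_{ij})$ is positive definite at all times. If this matrix has a negative eigenvalue, it fails for some problem with the same orders and angles. For two orders $1\le q<q'$, the critical angle is $\arcsin\frac{q'-q}{q'+q}$.

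**Résumé**

On étudie la stabilité de problèmes de commande optimale avec contraintes mixtes et contraintes sur l'état d'ordres différents, inactives aux extrémités. On suppose la commande continue, la condition forte de Legendre–Clebsch, l'indépendance linéaire et une condition forte du second ordre. On détermine l'exposant critique de stabilité en norme de Morrey pour la classe des problèmes d'ordres et d'angles donnés, ainsi que le seuil de la stabilité lipschitzienne en norme uniforme.

*MSC:* 49K40; 49K15; 41A15

*Keywords:* Optimal control; State constraint; Higher order; Mixed constraint; Strong regularity; Spline projection

## 1. Introduction

We are concerned with the effect of perturbations on an optimal control when constraints of different orders are active at the same time. The setting is that of Bonnans and Hermant [3]. Mixed constraints count as constraints of order zero, and the active constraints, each differentiated up to its order, have linearly independent gradients with respect to the control.

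The known stability results are of two kinds. With finitely many nondegenerate junctions, one can work with a finite-dimensional shooting equation, see [2,14]. This approach stops at boundary arcs of order three or more, where the shooting Jacobian is singular [3, Theorem 7.6]. Without structural hypotheses, Lipschitz stability in $L^2$ was obtained for first-order constraints by Malanowski [13] and by Dontchev and Hager [5], and for a second-order constraint by Hermant [10]. In $L^\infty$, the natural norm for the nonlinear problem, interpolation then gives the Hölder exponent $2/3$. The Lipschitz estimate in $L^\infty$ of [5] needs an extra hypothesis on the contact sets.

Our aim is to find the true exponent for constraints of different orders. Linear independence does not determine it. It depends on the *angles* between the spaces spanned by the gradients of the constraints of each order. From the orders and angles we compute a number $\alpha^*\in[0,1/2)$. A change of the optimal control can concentrate near a time $\tau$ at worst like $|t-\tau|^{-\alpha}$ in quadratic mean, for any $\alpha>\alpha^*$ (Theorem 5.1). Every smaller positive power occurs in a linear-quadratic problem with the same orders and angles (Theorem 6.1).

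Two cases have closed forms. Let $\vartheta$ be the smallest angle between the two spaces of gradients.

- For state constraints of orders $q<q'$, Lipschitz stability in $L^\infty$ holds if $\sin\vartheta>\frac{q'-q}{q'+q}$, and can fail if $\sin\vartheta<\frac{q'-q}{q'+q}$.
- For first-order state constraints together with weakly active mixed constraints, and Lipschitz continuous multipliers, the critical Hölder exponent in $L^\infty$ is
$$\frac{2(1+\sin^2\vartheta)}{3-2\sin\vartheta+3\sin^2\vartheta}.$$
It runs from $2/3$ to $1$ as $\vartheta$ runs from $0$ to $\pi/2$.

The main tool is an estimate for projections onto vector-valued splines whose components have different degrees and unrelated knots. For one component it reduces to de Boor's conjecture, proved by Shadrin [20], see also [7,18]. Small perturbations of the scalar case are treated in [11]. Lebair and Shen [12] used Shadrin's theorem to obtain uniform Lipschitz bounds in shape-constrained estimation. Our proof does not use that theorem.

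Several ideas come from other fields. Testing with weighted functions follows the work of Mayboroda and Maz'ya on polyharmonic equations [16]. Lemma 3.2 is an instance of Stein's interpolation method [21], and Lemma 3.3 is a lossless S-procedure in the spirit of [17]. The induction in Lemma 4.4 resembles arguments on products of projections [8]. The $L^2$ part of Theorem 5.1 follows the lines of [5,10].

Section 2 contains the problem and the assumptions. The critical exponent is introduced in Section 3, and the spline estimate is proved in Section 4. Section 5 gives the stability theorem, and Section 6 shows that it is sharp.

## 2. Framework

Consider, for $u\in L^\infty(0,T;\mathbb R^m)$, the problem
$$(\mathcal P)\qquad \min\int_0^T\ell(u,y)\,dt+\phi(y(T)),\qquad \dot y=f(u,y),\quad y(0)=y_0,$$
$$g_i(y(t))\le0\quad(1\le i\le r),\qquad c_i(u(t),y(t))\le0\quad(r<i\le r+s).$$
The *order* $q_i$ of $g_i$ is the number of time derivatives needed for $u$ to appear, and $G_i(u,y)$ denotes the $q_i$th derivative. For $i>r$ we put $q_i=0$ and $G_i=c_i$.

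**(A0)** All orders are finite, and the data are of class $C^{\max q_i+3}$.

**Notations.** $I^q$ denotes $q$-fold integration from $0$. For $q\ge1$ we have $I^qw(\tau)=\langle k^q_\tau,w\rangle$, where $k^q_\tau(t)=(\tau-t)_+^{q-1}/(q-1)!$. On vector functions, $I^qw$ and $x^{(q)}$ are taken componentwise, with order $q_i$ in component $i$. Functions on $[0,T]$ are extended by zero. For $0\le\alpha\le1/2$, the *Morrey norm* is
$$\|h\|_{[\alpha]}=\sup_{t\in\mathbb R,\ \rho>0}\rho^{\alpha-1/2}\|h\|_{L^2(t-\rho,t+\rho)}.$$
It is equivalent to the $L^\infty$ norm for $\alpha=0$, and it is the $L^2$ norm for $\alpha=1/2$. A complex matrix $X$ is *accretive* if $\operatorname{Re}c^*Xc\ge0$ for all $c$, and *strictly accretive* if this number is positive for $c\ne0$.

### 2.1. Optimality system

Along a trajectory, the value of constraint $i$ is
$$x_i=\pi_i+I^{q_i}w_i,\qquad w=G(u,y),$$
where the polynomial $\pi_i$ is determined by $y_0$, and $\pi_i=0$ for $i>r$. Let $\mathcal K$ be the closed convex set of all $w\in L^2$ for which $x\le0$.

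Suppose $g(y_0)<0$ and $w\in\mathcal K$. The normal cone $N_{\mathcal K}(w)$ in $L^2$ consists of those $\eta$ for which
$$\eta_i=\int k^{q_i}_\tau\,d\mu_i(\tau)\quad(i\le r),\qquad \eta_i\ge0,\quad \eta_iw_i=0\quad(i>r),\tag{2.1}$$
with finite measures $\mu_i\ge0$ carried by $\{x_i=0\}$.

Put $H=\ell+p\cdot f+\eta\cdot G$. Given $z=(u,\eta)$, let $y$ be the state, let $p$ solve $-\dot p=H_y$, $p(T)=\phi_y(y(T))$, and set $\Phi^1(z)=H_u$ and $\Phi^2(z)=G(u,y)$. For $\delta=(a,b)\in L^\infty$ we study the system
$$\Phi^1(z)=a,\qquad \eta\in N_{\mathcal K}\big(\Phi^2(z)+b\big).\tag{2.2}$$
For $\delta=0$ this is the first-order optimality condition of $(\mathcal P)$, written with the alternative multipliers of [15] and [3, Section 3.2]. The $\mu_i$ are the usual multipliers. The perturbation subtracts $\langle a,u\rangle$ from the cost and adds $I^qb$ to the constraints.

### 2.2. Assumptions

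Fix a solution $\bar z=(\bar u,\bar\eta)$ of (2.2) for $\delta=0$. Bars refer to this solution.

**(A1)** $\bar x_i(0)<0$ and $\bar x_i(T)<0$ for $i\le r$.

**(A2)** $\bar u$ is continuous, and $\bar H(t):=H_{uu}$ is uniformly positive definite along $\bar z$.

**(A3)** At every $t\in[0,T]$, the gradients $G_{i,u}$ of the active constraints are linearly independent.

Then $\bar\eta$ is continuous. Indeed, near any time its inactive components are polynomials, and the others are determined by $H_u=0$.

Put $\mathcal A=D_u\Phi^1(\bar z)$ and $\mathcal B=D_u\Phi^2(\bar z)$, so that $D_\eta\Phi^1(\bar z)=\mathcal B^*$. The differences $\mathcal A-\bar H$, $\mathcal B-G_u$ and $\mathcal B^*-G_u^\top$ are integral operators with bounded kernels.

Let $\mathcal R$ be a finite, possibly empty, set of pairs $(i,\tau)$ with $q_i\ge2$, $\bar\mu_i(\{\tau\})>0$ and $\ddot{\bar x}_i(\tau)<0$. For $v\in L^2$ write $\xi=I^q\mathcal Bv$ and
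$$\mathcal C(v)=\sum_{(i,\tau)\in\mathcal R}\bar\mu_i(\{\tau\})\,\frac{\dot\xi_i(\tau)^2}{|\ddot{\bar x}_i(\tau)|}.$$

**(A4)** $\langle\mathcal Av,v\rangle+\mathcal C(v)>0$ for every $v\ne0$ such that $\xi_i=0$ on $\operatorname{supp}\bar\mu_i$ for $i\le r$, and $\xi_i=0$ a.e. on $\{\bar\eta_i>0\}$ for $i>r$.

Under strict complementarity, this is the sufficient condition (6.24) of [3].

We use the controllability lemma [3, Lemma 2.3] in the following form. There are compact neighborhoods $\Omega_i$ of $\{\bar x_i=0\}$ in $[0,T]$, contained in $(0,T)$ for $i\le r$, such that
$$\forall w\in L^2\ \ \exists v\in L^2:\qquad I^{q_i}(\mathcal Bv-w)_i=0\ \text{ on }\Omega_i\ \text{ for all }i.\tag{2.3}$$
We take them so small that the gradients $G_{i,u}(t)$ with $t\in\Omega_i$ are uniformly independent. By the open mapping theorem,
$$\|\eta\|_2\le C\|\mathcal B^*\eta\|_2\tag{2.4}$$
whenever each $\mu_i$ ($i\le r$) and each $\eta_i$ ($i>r$) is carried by $\Omega_i$, regardless of sign.

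### 2.3. Flat constraints

Constraint $i$ is *flat* at $t$ if $\bar x_i^{(j)}(t)=0$ for $0\le j\le q_i$ and, in the case $i>r$, also $\bar\eta_i(t)=0$. Let $F=F(t)$ be the set of flat constraints, and $P=P(t)$ the set of $i>r$ with $\bar\eta_i(t)>0$. Define
$$\Sigma=G_u\bar H^{-1}G_u^\top,\qquad S(t)=\Sigma_{FF}-\Sigma_{FP}\Sigma_{PP}^{-1}\Sigma_{PF}.$$
Thus $S(t)$ is the Gram matrix of the flat gradients in the metric $\bar H^{-1}$, after the strongly active mixed constraints have been projected out. By (A3) it is uniformly positive definite.

## 3. The critical exponent

A *configuration* is a pair $(q,S)$, with $q\in\mathbb N^d$ and $S$ a symmetric positive definite $d\times d$ matrix. Put $Q=\operatorname{diag}(q_i)$. A *scaling* is a positive diagonal matrix $K$ whose $i$th entry depends only on $q_i$. For $\zeta=\alpha+\mathrm i\omega$, let
$$\lambda_k(\zeta)=\prod_{j=0}^{k-1}(\zeta+j),\qquad m_k(\zeta)=\frac{\overline{\lambda_k(\zeta)}}{\lambda_k(1-\zeta)}=\prod_{j=1}^{k}\frac{j-1+\alpha-\mathrm i\omega}{j-\alpha-\mathrm i\omega},$$
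and $M(\zeta)=\operatorname{diag}(m_{q_i}(\zeta))$.

**Definition 3.1.** The *critical exponent* $\alpha^*(q,S)$ is the infimum of those $\alpha\in(0,1/2]$ for which there is a scaling $K$ such that
$$KM(\alpha+\mathrm i\omega)S\quad\text{is accretive for all }\omega\in\mathbb R.\tag{3.1}$$
The configuration is *positive* if $S_{ij}=0$ whenever $q_i=0<q_j$, and $QS+SQ$ is positive definite on the indices with $q_i\ge1$. We call $\alpha$ *admissible* if $\alpha^*<\alpha\le1/2$, or if $\alpha=0$ and the configuration is positive.

Since $M\to I$ uniformly in $\omega$ as $\alpha\to1/2$, we have $\alpha^*<1/2$. Admissibility is inherited by principal submatrices.

Neither $\alpha^*$ nor positivity changes if $S$ is replaced by $B^\top(S\otimes I_n)B$, where $B$ is invertible and does not mix different orders. We say that such a configuration has *the same orders and angles* as $(q,S)$.

**Lemma 3.2.** *If $\alpha^*<\alpha\le1/2$, there is a scaling for which the matrices (3.1) are strictly accretive, uniformly in $\omega$.*

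**Proof.** Let $K$ satisfy (3.1) for some $\alpha_0<\alpha$. Put $\Lambda=\operatorname{diag}(\lambda_{q_i})$ and
$$\mathcal G(\zeta)=\Lambda(1-\zeta)^{-1}S\Lambda(\zeta)^{-1}.$$
Then $KMS=\Lambda^*K\mathcal G\Lambda$ and $\mathcal G(1-\zeta)=\mathcal G(\zeta)^\top$. Hence $K\mathcal G$ is accretive on $\operatorname{Re}\zeta=\alpha_0$, and $\mathcal GK$ is accretive on $\operatorname{Re}\zeta=1-\alpha_0$.

Let $\gamma(\zeta)=(1/2-\zeta)/(1-2\alpha_0)$. The function $K^{\gamma}\mathcal GK^{-\gamma}$ is bounded and holomorphic between these two lines. It is accretive on both lines, and strictly accretive on $\operatorname{Re}\zeta=1/2$. By the maximum principle, applied to $\operatorname{Re}c^*K^\gamma\mathcal GK^{-\gamma}c$, it is strictly accretive in the open strip. So $K'M(\alpha+\mathrm i\omega)S$ is strictly accretive for $K'=K^{2\gamma(\alpha)}$.

Letting $\omega\to\infty$ in (3.1) shows that $KS$ is accretive. The same argument with $S$ in place of $\mathcal G$ shows that the limit matrix $K'S$ is strictly accretive. Compactness gives the uniformity. □

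Join two orders if the corresponding block of $S$ is nonzero. On a connected component of this graph we have the following fact.

**(O)** *If $D\neq0$ is a complex diagonal matrix depending only on the orders, and $DS$ is accretive, then $D$ is invertible.*

Otherwise the Hermitian part of $DS$ would have a zero diagonal block with a nonzero block in the same row.

**Lemma 3.3.** *Let $0<\alpha<\alpha^*$, and put*
$$p_k(\omega,c)=\operatorname{Re}\sum_{i:\,q_i=k}\bar c_i\,m_k(\alpha+\mathrm i\omega)(Sc)_i.$$
*There are a component, and finitely many $\omega_l\in\mathbb Q$ and $c_l\in\mathbb C^d$ supported in it, such that $\sum_lp_k(\omega_l,c_l)<0$ for every order $k$ of the component.*

**Proof.** On some component no scaling satisfies (3.1). Suppose the convex cone generated by the vectors $(p_k(\omega,c))_k$ missed the open negative orthant. Separation would give a nonzero $K\ge0$ satisfying (3.1), and $K$ would be a scaling by (O). So the cone meets that orthant. Positive coefficients can be absorbed in the $c_l$, and the frequencies can be perturbed to rational ones. □

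**Proposition 3.4.** *If $QS+SQ$ has a negative eigenvalue, then $\alpha^*>0$.*

**Proof.** Restrict to a component with a negative eigenvalue. It contains at least two orders. If $\alpha^*=0$, normalize the scalings and let $\alpha\to0$. We obtain a nonzero $K\ge0$ such that $KM(\mathrm i\omega)S$ is accretive for all $\omega$. By (O), $K$ is a scaling.

For $k\ge1$ we have $m_k(\mathrm i\omega)=-\mathrm i\omega/(k-\mathrm i\omega)$. Taking $\omega=0$ in (O) shows that the order zero does not occur. Dividing by $|\omega|$ and letting $\omega\to0^\pm$ shows that $KQ^{-1}S$ is symmetric. By connectedness, $K$ is a multiple of $Q$. Now $\omega\to\infty$ shows that $QS$ is accretive, a contradiction. □

**Example 3.5** (Two orders). After a change of basis, the diagonal blocks of $S$ are identities and the off-diagonal block has norm $\cos\vartheta$. For orders $1\le q<q'$, positivity means $(q+q')^2\cos^2\vartheta<4qq'$, that is,
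$$\sin\vartheta>\frac{q'-q}{q'+q}.$$

For orders $0$ and $1$ and $\vartheta<\pi/2$, take $K=\operatorname{diag}(I,\kappa I)$. Then (3.1) says that $Z=\kappa m_1$ satisfies $4\operatorname{Re}Z\ge\cos^2\vartheta\,|1+Z|^2$. This is the disk with diameter $[R^{-1},R]$, where $R=\frac{1+\sin\vartheta}{1-\sin\vartheta}$. As $\omega$ varies, $m_1$ describes the circle with diameter $[\frac{\alpha}{1-\alpha},1]$. So a suitable $\kappa$ exists if and only if $(1-\alpha)/\alpha\le R^2$, and
$$\alpha^*=\frac{(1-\sin\vartheta)^2}{2(1+\sin^2\vartheta)}.$$

## 4. Projections onto vector-valued splines

A *mesh* of order $k\ge1$ is a finite set $E$ of real knots, with multiplicities at most $k$. Put
$$W_E=\{x^{(k)}\in L^2(\mathbb R):\ x\text{ vanishes on }E\text{ with multiplicities}\}.$$
Its orthogonal complement $X_E$ is the space of compactly supported splines of degree less than $k$ with knots $E$, see [4]. A mesh of order $0$ is a bounded measurable set $E$, with $X_E=L^2(E)$ and $W_E=X_E^\perp$.

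Given a configuration and a mesh $E_i$ of order $q_i$ for each $i$, every $h\in L^2(\mathbb R;\mathbb R^d)$ splits uniquely as
$$h=S\eta+w,\qquad \eta_i\in X_{E_i},\quad w_i\in W_{E_i}.$$
The operator $\mathcal T:h\mapsto\eta$ is self-adjoint and bounded on $L^2$, uniformly in the meshes. In this section, constants depend only on $q$, $S$ and the exponents.

**Theorem 4.1.** *If $\alpha$ is admissible, then $\|\mathcal Th\|_{[\alpha]}\le C\|h\|_{[\alpha]}$ for all meshes and all $h\in L^2$.*

When $\alpha=0$, the components of order zero decouple and are bounded pointwise. In that case we may therefore assume that all $q_i\ge1$.

### 4.1. Three lemmas

**Lemma 4.2.** *Let $\eta$ be a spline of degree less than $k$ on $(-1,1)$, with at most $k$ knots counted with multiplicity. Then $\sup_{|t|<1/2}|\eta|\le C\|\eta\|_{L^2(-1,1)}$.*

**Proof.** Each of $(-1,-1/2)$ and $(1/2,1)$ contains a knot-free interval of length $1/(2k+2)$. On these intervals $\eta$ equals polynomials $\pi_-$ and $\pi_+$, whose coefficients are $O(\|\eta\|_2)$. Between them,
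$$\eta(t)=\pi_+(t)+\sum_{j\le k}c_j\,[\tau_1,\dots,\tau_j](\cdot-t)_+^{k-1},$$
where the brackets are divided differences at the intermediate knots. These divided differences are uniformly bounded. To the left of the knots they are polynomials in $t$ of exact degree $k-j$, with leading coefficients independent of the knots. So the $c_j$ are bounded in terms of $\pi_--\pi_+$. □

Suppose now that $h=0$ on $(1,\infty)$. Write $w=x^{(q)}$, with $x_i$ vanishing on $E_i$. On $(1,\infty)$ we have $w=-S\eta$, and this function has bounded support. For $n\ge0$, put $J_n=[2^n,2^{n+1}]$ and
$$e_n^2=\int_{J_n}t|w|^2\,dt,\qquad A_n=e_n+\sum_i\sum_{j<q_i}2^{n(j+1-q_i)}|x_i^{(j)}(2^n)|.$$
The rescaling $x_i(t)\mapsto2^{n(1-q_i)}x_i(2^nt)$ shifts the indices by $n$.

**Lemma 4.3.** *Let $\alpha<1/2$ be admissible and $\theta=1-2\alpha$. Then $\int_1^\infty t^\theta|w|^2\,dt\le CA_0^2$.*

**Proof.** Let $\chi$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $x^0=(1-\chi)x$ and $w^0=(x^0)^{(q)}$. On $(1,\infty)$ we have $w=w^0+f$, where $f$ is supported in $[1,2]$ and $\|f\|_2\le CA_0$.

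Let $K$ be given by Lemma 3.2 if $\alpha>0$, and let $K=Q$ if $\alpha=0$. The function $\varphi=K^{-1}t^\theta x^0$ vanishes on the meshes and on $(-\infty,1]$. Since $\eta$ has compact support, $\int\eta\cdot\varphi^{(q)}=0$. This reads
$$\int S^{-1}w^0\cdot\varphi^{(q)}=-\int S^{-1}f\cdot\varphi^{(q)}.$$
The right-hand side is at most $CA_0\|w^0\|_{L^2(1,2)}$. It remains to bound the left-hand side below by $c\int t^\theta|w^0|^2$.

Let $\alpha>0$. The map $w\mapsto t^{-\theta}(t^\theta I^kw)^{(k)}$ is a combination of the identity and of the Hardy operators $t^{-j}I^j$. These are bounded on $L^2(t^\theta dt)$ because $\theta<1$. The map multiplies $t^{-\zeta}$ by $\lambda_k(1-\zeta+\theta)/\lambda_k(1-\zeta)$. On the Plancherel line $\zeta=1-\alpha+\mathrm i\omega$ of this space, the factor equals $1/m_k(\alpha+\mathrm i\omega)$. So the Mellin symbol of our quadratic form is $(KMS)^{-1}$, which is uniformly strictly accretive.

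Let $\alpha=0$, and put $\xi_i=(x_i^0)^{(q_i-1)}$. Then $\varphi^{(q)}=tQ^{-1}w^0+\xi$ and $\dot\xi=w^0$. The left-hand side equals
$$\int t\,w^0\cdot(QS)^{-1}w^0\,dt+\tfrac12\,\xi(\infty)\cdot S^{-1}\xi(\infty),$$
and $(QS)^{-1}$ is strictly accretive. □

**Lemma 4.4.** *Let $\alpha$ be admissible. Suppose that $h$ is supported in $[-1,1]$, and that each $E_i$ with $q_i\ge1$ has at least $q_i$ knots in $[-1,1]$. Then*
$$\sum_{n\ge0}2^{n(1/2-\alpha)}\|\mathcal Th\|_{L^2(J_n)}\le C\|h\|_2.$$

**Proof.** By Rolle's theorem, $A_0\le C\|w\|_2\le C\|h\|_2$. If $\alpha>0$, apply Lemma 4.3 with an exponent in $(\alpha^*,\alpha)$ and use the Cauchy–Schwarz inequality.

Let $\alpha=0$. Lemma 4.3, rescaled, gives
$$\sum_{n\ge a}e_n^2\le CA_a^2\qquad(a\ge0).\tag{4.1}$$
We must prove $\sum e_n\le CA_0$, and we argue by induction on $d$.

*Step 1: a discrete system.* Put
$$\omega_n=2^{-n}A_0+\sum_{k=0}^{n+1}2^{k-n}e_k.$$
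Then $\sum\omega_n^2\le CA_0^2$ by (4.1). Let $\xi_i=x_i^{(q_i-1)}$. For $j<q_i$ and $l=q_i-1-j$, Taylor's formula at $1$ gives
$$|l!\,t^{-l}x_i^{(j)}(t)-\xi_i(t)|\le\frac Ct\Big(A_0+\int_1^t\tau|w|\,d\tau\Big).$$
Let $U_n$ be the set of $i$ such that $E_i$ meets $J_n\cup J_{n+1}$. Since $\int_{J_k}|w|\le e_k$, we obtain
$$A_n\le C(|\xi(2^n)|+\omega_n),\qquad |\xi_i(2^n)|\le C\omega_n\quad(i\in U_n).$$

We have $S^{-1}\dot\xi=-\eta$ on $(1,\infty)$. If $E_i$ misses $J_n$, then $(S^{-1}\xi)_i$ is a polynomial on $J_n$, and we let $p_{n,i}$ be the value of that polynomial at $0$. Otherwise let $p_{n,i}=(S^{-1}\xi)_i(2^n)$. In both cases $|p_n-S^{-1}\xi(2^n)|\le Ce_n$. Therefore
$$|p_{n+1}-p_n|\le C\omega_n,\qquad p_{n+1,i}=p_{n,i}\ \ (i\notin U_n),\qquad |(Sp_n)_i|\le C\omega_n\ \ (i\in U_n).\tag{4.2}$$

*Step 2: decay once all meshes have been met.* Put $n_0=0$. Let $n_{k+1}$ be the least $n>n_k$ such that every $E_i$ meets $[2^{n_k},2^n]$, and $n_{k+1}=\infty$ if there is none. For a set of indices $V$, put
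$$\Psi_V(p)=(Sp)_V\cdot S_{VV}^{-1}(Sp)_V.$$
If $U_n\subset V$ and $\Delta=p_{n+1}-p_n$, then (4.2) gives
$$\Psi_V(p_{n+1})-\Psi_V(p_n)=2\Delta\cdot Sp_n+\Delta\cdot S\Delta\le C\omega_n^2.$$
For any $V$ it also gives $\Psi_{V\cup U_n}(p_n)\le C(\Psi_V(p_n)+\omega_n^2)$.

Follow $V=U_{n_k}\cup\dots\cup U_n$ as $n$ increases. This set is enlarged at most $d$ times. If $n_{k+1}<\infty$, it contains all indices at $n=n_{k+1}-1$, and then $\Psi_V(p)=p\cdot Sp$. Hence
$$A_{n_{k+1}}^2\le C\sum_{n=n_k}^{n_{k+1}}\omega_n^2,\qquad\text{and so}\qquad\sum_{k>0}A_{n_k}^2\le CA_0^2.$$
The same argument started at $n_l$ gives $\sum_{k>l}A_{n_k}^2\le CA_{n_l}^2$. The tails of this series thus decrease geometrically, and $\sum_kA_{n_k}\le CA_0$.

*Step 3: the scales between $a=n_k$ and $b=n_{k+1}$.* It remains to prove $\sum_{a\le n<b}e_n\le CA_a$. By (4.1) we may assume $b\ge a+3$. Then some $E_j$ misses $[2^a,2^{b-1}]$. On this interval $\eta_j$ is a polynomial, bounded by $C2^{-b}e_{b-2}$, and it is zero if $b=\infty$. With (4.1), this gives
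$$\sum_{a\le n<b}2^{n/2}\|\eta_j\|_{L^2(J_n)}+2^{b/2}\|\eta_j\|_{L^2(2^b,\infty)}\le CA_a,\tag{4.3}$$
where the last term is absent if $b=\infty$. This settles the case $d=1$.

For $d>1$, replace the knots of each $E_i$ in $(-\infty,2^a]$ by a knot of multiplicity $q_i$ at $2^a$. Then $\eta^a=\eta\mathbf 1_{(2^a,\infty)}$ is a spline for the new meshes. Cutting $x$ off on $J_a$, as in Lemma 4.3, gives
$$S\eta^a+w^0=-f.$$
Here $w^0$ is orthogonal to the new splines, $f$ is supported in $J_a$, and $2^{a/2}\|f\|_2\le CA_a$. So the components $i\ne j$ of $\eta^a$ are the image of $(-f_i-S_{ij}\eta_j^a)_{i\neq j}$ under the operator $\hat{\mathcal T}$ of the system without index $j$.

Split this source into its restrictions to the $J_n$, $a\le n<b$, and to $(2^b,\infty)$. For a piece $\hat h$ supported in $J_n$, the rescaled induction hypothesis and the $L^2$ bound give
$$\sum_{l\ge0}2^{l/2}\|\hat{\mathcal T}\hat h\|_{L^2(J_l)}\le C2^{n/2}\|\hat h\|_2.$$
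For the last piece, the $L^2$ bound alone controls the sum over $l<b$ by $C2^{b/2}\|\hat h\|_2$. Now (4.3) completes the proof. □

### 4.2. Proof of Theorem 4.1

Put $N(h)=\sup_\rho\rho^{\alpha-1/2}\|h\|_{L^2(-\rho,\rho)}$. By translation, it suffices to show $N(\eta)\le CN(h)$. We use induction on $d$.

Let $\rho_*$ be the smallest radius such that each $E_i$ with $q_i\ge1$ has at least $q_i$ knots in $[-\rho_*,\rho_*]$. Take $\rho\ge\rho_*$ with $\rho>0$, and $h^*$ supported in $[-\rho,\rho]$. Use $\langle\eta,h^*\rangle=\langle h,\mathcal Th^*\rangle$, and apply Lemma 4.4 to $h^*$, rescaled and on both sides of $0$. This gives
$$\rho^{\alpha-1/2}\|\eta\|_{L^2(-\rho,\rho)}\le CN(h).\tag{4.4}$$
If $\rho_*=0$, we are done.

If $0<\rho_*<\infty$, some $E_j$ has fewer than $q_j$ knots in $(-\rho_*,\rho_*)$. Lemma 4.2 and (4.4) give $|\eta_j|\le C\rho_*^{-\alpha}N(h)$ on $(-\rho_*/2,\rho_*/2)$, and hence $N(\eta_j)\le CN(h)$. If $\rho_*=\infty$, some $\eta_j$ is zero. In both cases the remaining components solve the system without index $j$, with source $(h_i-S_{ij}\eta_j)_{i\ne j}$. The induction hypothesis applies. □

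### 4.3. From splines to inequality constraints

**Corollary 4.5.** *Let $\alpha$ be admissible and $\mathcal K_0=\{w\in L^2(0,T;\mathbb R^d):I^qw\le0\}$. If $\eta\in N_{\mathcal K_0}(w)$ and $\eta'\in N_{\mathcal K_0}(w')$, then*
$$\|\eta-\eta'\|_{[\alpha]}\le C\|(w-w')+S(\eta-\eta')\|_{[\alpha]}.$$

**Proof.** Put $h=w+S\eta$, and define $h'$ likewise. Then $\eta$ minimizes $\frac12\langle S\eta,\eta\rangle-\langle h,\eta\rangle$ over the polar cone of $\mathcal K_0$. The $i$th factor of this cone is $L^2_+$ if $q_i=0$. Otherwise it is the closed cone generated by the $k_\tau^{q_i}$, $0<\tau\le T$.

If $\tau$ is restricted to finite sets increasing to a dense set, the minimizers converge in $L^2$. The Morrey norm is lower semicontinuous on $L^2$, so it suffices to treat a finite set.

Let $\eta^\sigma$ be the minimizer for $h^\sigma=h+\sigma(h'-h)$, and $w^\sigma=h^\sigma-S\eta^\sigma$. These are Lipschitz curves in $L^2$, hence differentiable for almost every $\sigma\in(0,1)$. Fix such a $\sigma$.

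For $q_i\ge1$, write $\eta_i^\sigma=\sum c_\tau k_\tau^{q_i}$. Let $E_i$ consist of the $\tau$ with $c_\tau>0$, together with a knot of multiplicity $q_i$ at $0$. If $c_\tau=0$, this coefficient is at a minimum, so its derivative vanishes. If $c_\tau>0$, then $\langle w_i^\sigma,k_\tau^{q_i}\rangle=0$ is at a maximum, so its derivative vanishes. For $q_i=0$, the same argument applies with $E_i=\{\eta_i^\sigma>0\}$.

Thus $d\eta^\sigma/d\sigma=\mathcal T(h'-h)$ for these meshes. Apply Theorem 4.1 and integrate in $\sigma$. □

## 5. Stability analysis

### 5.1. Main result

Put $\bar\alpha=\sup_t\alpha^*(q_{F(t)},S(t))$, where an empty configuration counts as positive and has exponent $0$. Since the $S(t)$ are bounded and uniformly positive definite, $\bar\alpha<1/2$.

**Theorem 5.1.** *Assume (A0)–(A4). There is an $L^\infty$-neighborhood of $\bar z$ in which (2.2) has exactly one solution $z(\delta)$ for every sufficiently small $\delta\in L^\infty$. Moreover, $z(\delta)\to\bar z$ in $L^\infty$ as $\delta\to0$.*

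*Let $\bar\alpha<\alpha\le1/2$, or let $\alpha=0$ and suppose that $(q_{F(t)},S(t))$ is positive for all $t$. Then, for $\delta,\delta'$ in an $L^\infty$-neighborhood of $0$ that depends on $\alpha$,*
$$\|z(\delta)-z(\delta')\|_{[\alpha]}\le C\|\delta-\delta'\|_{[\alpha]}.\tag{5.1}$$
*If in addition the multipliers $\eta_i(\delta')$, $i\le r$, have Lipschitz constant $L$, then*
$$\|z(\delta)-z(\delta')\|_\infty\le C(1+L)\|\delta-\delta'\|_\infty^{1/(1+\alpha)}.\tag{5.2}$$

**Remark 5.2.** Multipliers of order $q_i\ge2$ are uniformly Lipschitz by (2.1), since the mass of $\mu_i$ is at most $C\|\eta_i\|_1$. So the last hypothesis concerns only first-order constraints. For Lipschitz continuity of solutions with regular data, see [9,1].

### 5.2. Proof of Theorem 5.1

Define
$$\Phi_0(z)=\big(\bar H(u-\bar u)+\mathcal B^*(\eta-\bar\eta),\ \ \bar w+\mathcal B(u-\bar u)\big),\qquad\Phi_\sigma=(1-\sigma)\Phi_0+\sigma\Phi.$$
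An *$\varepsilon$-solution* is a solution of (2.2), with $\Phi_\sigma$ in place of $\Phi$ for some $\sigma\in[0,1]$, such that $\|\delta\|_\infty\le\varepsilon$ and $\|z-\bar z\|_\infty\le\varepsilon$. We put $w=\Phi_\sigma^2(z)+b$ and $x=\pi+I^qw$. For small $\varepsilon$, the contact sets of $x$ lie in the $\Omega_i$.

Let $\Delta$ denote the difference between an unprimed and a primed $\varepsilon$-solution with the same $\sigma$. With $\mathcal A_\sigma=(1-\sigma)\bar H+\sigma\mathcal A$, we have
$$\mathcal A_\sigma\Delta u+\mathcal B^*\Delta\eta=\Delta a+R^1,\qquad\Delta w=\mathcal B\Delta u+\Delta b+R^2,\tag{5.3}$$
where $|R(t)|\le C\varepsilon(|\Delta z(t)|+\|\Delta z\|_2)$, and $R=0$ if $\sigma=0$. For small $\varepsilon$ it follows that, almost everywhere,
$$\begin{aligned}|\Delta u|&\le C\big(|\Delta\eta|+|\Delta\delta|+\|\Delta z\|_2\big),\\ |\Delta w+\Sigma\Delta\eta|&\le C\big(|\Delta\delta|+\varepsilon|\Delta\eta|+\|\Delta z\|_2\big).\end{aligned}\tag{5.4}$$

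**Step 1: the $L^2$ estimate.** We claim that, for small $\varepsilon$ and uniformly in $\sigma$,
$$\|\Delta z\|_2\le C\|\Delta\delta\|_2.\tag{5.5}$$
Otherwise there is a sequence of pairs with $\varepsilon\to0$, with $\sigma$ converging, and with $\|\Delta\delta\|_2=o(\|\Delta z\|_2)$. By (2.4) and (5.3), $\|\Delta\eta\|_2\le C\|\Delta u\|_2$, and then
$$\langle\mathcal A_\sigma\Delta u,\Delta u\rangle+\langle\Delta\eta,\Delta w\rangle=o(\|\Delta u\|_2^2).\tag{5.6}$$
Along a subsequence, $\Delta u/\|\Delta u\|_2\rightharpoonup v$. For $i\le r$, $\Delta x_i/\|\Delta u\|_2$ then converges in $C^{q_i-1}$ to $\xi_i=I^{q_i}(\mathcal Bv)_i$.

Every $\tau\in\operatorname{supp}\bar\mu_i$ is a limit of zeros of $x_i$, where $\Delta x_i\ge0$, and of zeros of $x_i'$, where $\Delta x_i\le0$. Hence $\xi_i(\tau)=0$. For $i>r$ and $c>0$, eventually $\Delta w_i=0$ on $\{\bar\eta_i>c\}$. So $v$ belongs to the subspace in (A4).

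The contribution of a mixed constraint to $\langle\Delta\eta,\Delta w\rangle$ is nonnegative. That of a state constraint is $\int|x_i'|\,d\mu_i+\int|x_i|\,d\mu_i'$.

Let $(i,\tau)\in\mathcal R$ and $\gamma=|\ddot{\bar x}_i(\tau)|$. Near $\tau$, both $x_i$ and $x_i'$ are strictly concave. Each has exactly one zero there, say $t$ and $t'$. These zeros tend to $\tau$, and their masses tend to $\bar\mu_i(\{\tau\})$. Both $|x_i'(t)|$ and $|x_i(t')|$ equal $(\gamma/2+o(1))(t-t')^2$, while $|\Delta\dot x_i(t)|=(\gamma+o(1))|t-t'|$. Consequently,
$$\liminf\ \langle\Delta\eta,\Delta w\rangle/\|\Delta u\|_2^2\ge\mathcal C(v).$$

As $\mathcal A-\bar H$ is compact, (5.6) gives $\langle\mathcal A_\sigma v,v\rangle+\mathcal C(v)\le0$ for the limiting $\sigma$. So $v=0$, by (A2) and (A4). Then (5.6) gives $\langle\bar H\Delta u,\Delta u\rangle\le o(\|\Delta u\|_2^2)$, which contradicts (A2). This proves (5.5), and with it local uniqueness.

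**Step 2: two uniform bounds.** At a given time $t$, let $\Gamma$ be the set of $i>r$ with $t\in\Omega_i$. The other mixed multipliers vanish at $t$. Moreover $\Delta\eta_\Gamma\cdot\Delta w_\Gamma\ge0$, and $\Sigma_{\Gamma\Gamma}$ is uniformly positive definite. Taking the scalar product of the rows $\Gamma$ of $\Delta w+\Sigma\Delta\eta$ with $\Delta\eta_\Gamma$, we deduce from (5.4) that
$$\|\Delta z\|_\infty\le C\Big(\max_{i\le r}\|\Delta\eta_i\|_\infty+\|\Delta\delta\|_\infty+\|\Delta z\|_2\Big).\tag{5.7}$$

For $i\le r$, the function $\eta_i$ is nonincreasing. The difference $\Delta\eta_i$ is a polynomial on a fixed neighborhood of $0$ and vanishes on a fixed neighborhood of $T$. Elsewhere, compare $\Delta\eta_i(t)$ with its mean over $(t-\rho,t)$ if it is positive, and over $(t,t+\rho)$ if it is negative. For small $\rho$ and any $\beta\in[0,1/2]$, this gives
$$\|\Delta\eta_i\|_\infty\le C\rho^{-\beta}\|\Delta\eta_i\|_{[\beta]}+\sup_{t,t'\in[0,T],\ |t-t'|\le\rho}|\eta_i'(t)-\eta_i'(t')|.\tag{5.8}$$
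Take $z'=\bar z$ and $\beta=1/2$. Since $\bar\eta$ is continuous, we obtain
$$\|z-\bar z\|_\infty\le C\|\delta\|_\infty+\varpi(\|z-\bar z\|_2),\tag{5.9}$$
with $\varpi$ nondecreasing and $\varpi(0^+)=0$.

**Step 3: existence.** First let $\sigma=0$, and impose constraint $i$ only on $\Omega_i$. The system is then the optimality condition of a strongly convex quadratic problem in $L^2$. By (2.3), this problem is feasible and satisfies Robinson's constraint qualification, so the system has a solution. Monotonicity of the normal cone and (2.4) give $\|z-\bar z\|_2\le C\|\delta\|_2$.

Since $R=0$, Step 2 applies without any smallness assumption. So (5.9) holds, and the omitted constraints are satisfied for small $\delta$.

Now fix $\varepsilon_0$ for which Steps 1 and 2 hold. Suppose that, for some $\sigma$, an $\varepsilon_0$-solution $Z_\sigma(\delta)$ exists for all small $\delta$. Put $\Xi=\Phi-\Phi_0$. This map vanishes at $\bar z$, and on the $\varepsilon_0$-ball it is Lipschitz for both the $L^2$ and the $L^\infty$ norm. Solutions for $\sigma+\tau$ are obtained as fixed points of
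$$z\mapsto Z_\sigma\big(a-\tau\Xi^1(z),\ b+\tau\Xi^2(z)\big).$$

Consider this map on the set
$$\{z:\ \|z-\bar z\|_\infty\le\varepsilon_1,\ \ \|z-\bar z\|_2\le\varepsilon_2\},$$
which is complete for the $L^2$ metric. Choose $\varepsilon_1$ small, then $\varepsilon_2$ with $\varpi(\varepsilon_2)\le\varepsilon_1/4$, and then $\delta$ small. By (5.5) and (5.9), the map is a contraction of this set into itself whenever $\tau\le\tau_0$, where $\tau_0$ does not depend on $\sigma$. We reach $\sigma=1$ in finitely many steps. Continuity at $\delta=0$ follows from (5.5) and (5.9).

**Step 4: the Morrey estimate.** Put $D=\|\Delta\delta\|_{[\alpha]}$ and $X=\|\Delta\eta\|_{[\alpha]}<\infty$. By (5.3)–(5.5),
$$\|\Delta z\|_2+\|\Delta w\|_2\le CD,\qquad\|\Delta w+\Sigma\Delta\eta\|_{[\alpha]}\le C(D+\varepsilon X).\tag{5.10}$$
Fix $t_0$, with its sets $F$ and $P$, and let $B_\rho=(t_0-\rho,t_0+\rho)\cap[0,T]$. Take $\rho$ small, and then $\varepsilon$ small. For $i\in P$ we have $\Delta w_i=0$ on $B_{4\rho}$. We claim that
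$$\|\Delta\eta_i\|_{L^\infty(B_{2\rho})}\le C_\rho D\qquad(i\notin F\cup P).\tag{5.11}$$

If $i$ is inactive at $t_0$, then $\Delta\eta_i$ is a polynomial of bounded degree on $B_{4\rho}$, and (5.11) follows from (5.10). Otherwise $i\le r$, and the first nonzero derivative of $\bar x_i$ at $t_0$ has order $j$ with $2\le j\le q_i$. Then $x_i^{(j)}$ has a fixed strict sign on $B_{4\rho}$. All zeros of $x_i$ are at least double, so Rolle's theorem allows at most $j/2$ of them there. The same holds for $x_i'$. Thus $\Delta\eta_i$ is a spline with at most $q_i$ knots in $B_{4\rho}$, and Lemma 4.2 gives (5.11).

Freeze $\Sigma$ at $t_0$ in (5.10), and eliminate $\Delta\eta_P$ by means of the rows $P$. On $B_{2\rho}$, both
$$\Delta w_F+S(t_0)\Delta\eta_F\qquad\text{and}\qquad\Delta\eta_P+(\Sigma_{PP}^{-1}\Sigma_{PF})(t_0)\Delta\eta_F$$
have Morrey norm at most
$$Y:=C_\rho D+C\big(\varepsilon+\operatorname{osc}_{B_{2\rho}}\Sigma\big)X,$$
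where $C$ does not depend on $\rho$.

Let $0\le\chi\le1$ be smooth on $[0,T]$, supported in $B_{2\rho}$ and equal to $1$ on $B_\rho$. For $i\in F$, replace $x_i$ by $\chi x_i$. Replace $\mu_i$ by $\chi\mu_i$ if $i\le r$, and $\eta_i$ by $\chi\eta_i$ if $i>r$. This preserves signs and complementarity. By (A1), $\chi$ vanishes near $0$ whenever $F$ contains a state constraint. So we obtain pairs $(\tilde w,\tilde\eta)$ with $\tilde\eta\in N_{\mathcal K_0}(\tilde w)$.

With $\mathcal Mw=(\chi I^qw)^{(q)}$, we have $\Delta\tilde w=\mathcal M\Delta w_F$ and $\Delta\tilde\eta=\mathcal M^*\Delta\eta_F$. The operator $\mathcal M-\chi$ has a bounded kernel. So these differences equal $\chi\Delta w_F$ and $\chi\Delta\eta_F$, up to errors bounded by $C_\rho D$. Corollary 4.5 and (5.11) now give
$$\|\mathbf 1_{B_\rho}\Delta\eta\|_{[\alpha]}\le CY+C_\rho D\le C_\rho'D+X/2,$$
provided $\rho$ and $\varepsilon$ are small.

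Cover $[0,T]$ by finitely many such $B_\rho$. Every sufficiently short subinterval of $[0,T]$ lies in one of them, and longer intervals are controlled by $\|\Delta\eta\|_2$. Hence $X\le CD+X/2$. Together with (5.4), this proves (5.1).

Finally, (5.2) follows from (5.1), (5.7) and (5.8), with $\beta=\alpha$ and $\rho$ proportional to $\|\Delta\delta\|_\infty^{1/(1+\alpha)}$. □

## 6. Sharpness of the exponent

**Theorem 6.1.** *Let $(q,S)$ be any configuration and $0<\alpha<\alpha^*(q,S)$. There is a linear-quadratic problem with a solution satisfying (A0)–(A4), whose configuration at each time is either empty or has the same orders and angles as $(q,S)$. For this problem and a fixed smooth function $b_*$, the following holds.*

(i) *For every $\beta\in[0,\alpha)$, the quotient $\|u(\delta)-u(\delta')\|_{[\beta]}/\|\delta-\delta'\|_\infty$ is unbounded on every neighborhood of $0$, even if $\delta-\delta'$ is restricted to multiples of $(0,b_*)$.*

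(ii) *If all orders are at most two, every neighborhood of $0$ contains a sequence of such pairs, with $\delta$, $\delta'$ and $\eta(\delta')$ uniformly Lipschitz, $0<\|\delta-\delta'\|_\infty\to0$, and*
$$\|u(\delta)-u(\delta')\|_\infty\ge c\,\|\delta-\delta'\|_\infty^{1/(1+\alpha)}.$$

By Proposition 3.4, Lipschitz stability in $L^\infty$ therefore fails for some problem with the given orders and angles as soon as $QS+SQ$ has a negative eigenvalue. For orders at most two, (5.2) and (ii) show that $1/(1+\alpha^*)$ is the critical Hölder exponent. With Example 3.5, this gives the two statements displayed in the introduction.

**Proof.** *Step 1: a spiral.* For $\zeta=\alpha+\mathrm i\omega$ and $t>0$, put $\eta=ct^{-\zeta}$, $\mu_i=(-1)^{q_i}\eta_i^{(q_i)}$ and $x=-I^qS\eta$. Then
$$\mu_i=\lambda_{q_i}(\zeta)\,c_i\,t^{-\zeta-q_i},\qquad x_i=-\frac{(Sc)_i\,t^{q_i-\zeta}}{\lambda_{q_i}(1-\zeta)},$$
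and therefore
$$\operatorname{Re}\sum_{i:\,q_i=k}\overline{\mu_i}\,x_i=-t^{-2\alpha}p_k(\omega,c).$$

Stack the real and imaginary parts of these functions, for all the modes given by Lemma 3.3. We obtain real functions with values in $\mathbb R^d\otimes\mathbb R^n$, related in the same way through $S\otimes I_n$. Let $x^k$ and $\mu^k$ be their blocks of order $k$. Then $x^k\cdot\mu^k>0$ at all times for the orders of the chosen component, and the other blocks vanish. Since the frequencies are rational, $t^{\alpha-k}x^k$ and $t^{\alpha+k}\mu^k$ have a common period $\log\Theta$ in $\log t$.

*Step 2: finitely many independent constraints.* At each time, $\mu^k$ lies in the interior of a simplicial cone whose generators $e$ satisfy $e\cdot x^k>0$. This remains true at nearby times. A partition of unity on the period circle therefore gives a finite decomposition
$$\mu^k=\sum_j\mu_je_j,\qquad\mu_j\ge0,\qquad e_j\cdot x^k>0\ \text{ on }\operatorname{supp}\mu_j,$$
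with $t^{\alpha+k}\mu_j$ smooth and periodic in $\log t$.

From now on, indices refer to the vectors $e_j$ of all blocks, and $q_j=k$ if $e_j$ belongs to block $k$. Put $S'_{ij}=e_i\cdot(S\otimes I_n)e_j$ and
$$\eta_j=\int_0^\infty k_\tau^{q_j}\mu_j(\tau)\,d\tau\quad(\eta_j=\mu_j\text{ if }q_j=0),\qquad x=-I^qS'\eta.\tag{6.1}$$
The integrals converge because $0<\alpha<1$. The sum $\sum_j\eta_je_j$ is the function $\eta$ of Step 1, so $x_j=e_j\cdot x^k$. Thus
$$x_j>0\quad\text{on }\operatorname{supp}\mu_j.\tag{6.2}$$

Increase $n$, and add vectors $e_j$ with $\mu_j=0$, until the number of vectors in each block equals its dimension. Perturb them slightly to form a basis of the block. Keep the $\mu_j$, and redefine $S'$ and $x$ by the formulas above. Condition (6.2) is open, by compactness of the period circle, so it persists. Now $S'$ is positive definite and has the same orders and angles as $S$.

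By (6.2), we can choose smooth functions $\xi_j\le\min(0,x_j)$ that vanish on $\operatorname{supp}\mu_j$, with $t^{\alpha-q_j}\xi_j$ periodic in $\log t$.

*Step 3: the control problem.* Let $A=(S')^{1/2}$, and let $\psi\ge0$ be smooth and vanish exactly on $[1,2]$. Minimize $\frac12\int_0^3|u|^2$ subject to
$$I^{q_j}(Au)_j\le\psi\qquad\text{for all }j.$$
With chains of integrators and a clock as states, this is a problem $(\mathcal P)$. The solution $\bar z=0$ satisfies (A0)–(A4). All constraints are flat on $[1,2]$, with matrix $S'$, and none is active elsewhere. Every pair with $\eta\in N_{\mathcal K}(w)$ solves (2.2) with
$$u=-A\eta,\qquad a=0,\qquad b=w-\bar w+S'\eta.\tag{6.3}$$

*Step 4: truncation.* Shift time so that the flat interval is $[0,1]$. For small $\rho$, choose cut-off functions with values in $[0,1]$:

- $\chi_1$ is supported in $[4\rho,1/4]$ and equals $1$ on $[8\rho,1/8]$;
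- $\chi_2$ is supported in $[\rho,1]$ and equals $1$ on $[2\rho,1/2]$.

Their inner transitions are rescalings of fixed ones, and their outer transitions do not depend on $\rho$. Put $\tilde\mu_j=(-1)^{q_j}(\chi_2\eta_j)^{(q_j)}$, and let $\tilde\mu^\pm$ be the positive and negative parts. For $\epsilon>0$, consider
$$(x^1,\mu^1)=\big(\bar x+\epsilon\chi_1\xi,\ \epsilon\tilde\mu^+\big),\qquad(x^2,\mu^2)=\big(\bar x+\epsilon\chi_1(\xi-x),\ \epsilon\tilde\mu^-\big).$$
Both pairs satisfy the sign and complementarity conditions, because $\tilde\mu=\mu\ge0$ on the support of $\chi_1$. By (6.3) they solve (2.2) for certain $b^1$ and $b^2$. By (6.1),
$$\eta^1-\eta^2=\epsilon\chi_2\eta,\qquad b^1-b^2=\epsilon\big((\chi_1x)^{(q)}+\chi_2S'\eta\big)=\epsilon(b_*+b_\rho).$$
Here $b_*$ is smooth, supported in $[1/8,1]$ and independent of $\rho$. The function $b_\rho$ is supported in $[\rho,8\rho]$, and $|b_\rho|\le C\rho^{-\alpha}$.

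Take $\delta'=(0,b^2)$ and $\delta=(0,b^2+\epsilon b_*)$. For small $\epsilon$, uniqueness gives $\eta(\delta')=\eta^2$, and (5.5) gives
$$\|\eta(\delta)-\eta^1\|_2\le C\epsilon\rho^{1/2-\alpha}.$$
On the other hand, the $L^2$ norm of $\eta^1-\eta^2$ on $[N\rho,\Theta N\rho]$ is at least $c\epsilon(N\rho)^{1/2-\alpha}$, for $N\ge2$ and $\rho$ small. Fix $N$ so large that this is at least twice the previous bound. Since $A$ is invertible, it follows that
$$\|u(\delta)-u(\delta')\|_{[\beta]}\ge c\,\epsilon\,\rho^{\beta-\alpha},\qquad\|\delta-\delta'\|_\infty=\epsilon\|b_*\|_\infty.\tag{6.4}$$
Letting $\rho\to0$, with $\epsilon$ small in terms of $\rho$, proves (i).

Suppose all orders are at most two. For $q_j=0$ we have $\tilde\mu_j^-=0$. For $q_j=1$ the density $\tilde\mu_j^-$ is at most $C\rho^{-1-\alpha}$, and for $q_j=2$ its mass is at most $C\rho^{-1-\alpha}$. Hence $\eta^2$ and $b^2$ have $W^{1,\infty}$ norm at most $C\epsilon\rho^{-1-\alpha}$. Take $\epsilon=c_0\rho^{1+\alpha}$, with a fixed small $c_0$. All the solutions involved then stay in the prescribed neighborhood, and (6.4) with $\beta=0$ gives (ii). □

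## 7. Final remark: Newton's method and borderline cases

For $\alpha=0$, Theorem 5.1 says that (2.2) is strongly regular in $L^\infty$ in the sense of Robinson [19]. Newton's method for generalized equations then converges locally quadratically in that norm, see [6, Chapter 6]. For positive configurations, this includes boundary arcs of order three or more, coinciding junction times and infinitely many junctions. In these situations the shooting formulation of [3] is singular or not covered by its analysis.

The results have three limits. First, sharpness refers to the class of all problems with given orders and angles, and an individual problem may be more stable. Second, we do not decide the case $\alpha=\alpha^*>0$, nor Lipschitz stability in $L^\infty$ when $QS+SQ$ is semidefinite but the configuration is not positive. Third, when orders above two occur, the Morrey exponent is sharp, but we do not claim that the Hölder exponent in (5.2) is.

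## References

[1] J.F. Bonnans, Lipschitz solutions of optimal control problems with state constraints of arbitrary order, Ann. Acad. Rom. Sci. Ser. Math. Appl. 2 (2010) 78–98.

[2] J.F. Bonnans, A. Hermant, Stability and sensitivity analysis for optimal control problems with a first-order state constraint and application to continuation methods, ESAIM Control Optim. Calc. Var. 14 (2008) 825–863.

[3] J.F. Bonnans, A. Hermant, Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints, Ann. Inst. H. Poincaré Anal. Non Linéaire 26 (2009) 561–598.

[4] C. de Boor, A Practical Guide to Splines, revised ed., Springer, New York, 2001.

[5] A.L. Dontchev, W.W. Hager, Lipschitzian stability for state constrained nonlinear optimal control, SIAM J. Control Optim. 36 (1998) 698–718.

[6] A.L. Dontchev, R.T. Rockafellar, Implicit Functions and Solution Mappings, second ed., Springer, New York, 2014.

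[7] M. von Golitschek, On the $L_\infty$-norm of the orthogonal projector onto splines. A short proof of A. Shadrin's theorem, J. Approx. Theory 181 (2014) 30–42.

[8] C.S. Güntürk, N.T. Thao, Unrestricted iterations of relaxed projections in Hilbert space: regularization, absolute convergence, and statistics of displacements, preprint, 2019.

[9] W.W. Hager, Lipschitz continuity for constrained processes, SIAM J. Control Optim. 17 (1979) 321–338.

[10] A. Hermant, Stability analysis of optimal control problems with a second-order state constraint, SIAM J. Optim. 20 (2009) 104–129.

[11] K. Keryan, M. Passenbrunner, Orthoprojectors on perturbations of splines spaces, arXiv:2004.14365.

[12] T.M. Lebair, J. Shen, Uniform Lipschitz property of nonnegative derivative constrained B-splines and applications to shape constrained estimation, arXiv:1510.05314.

[13] K. Malanowski, Stability and sensitivity of solutions to nonlinear optimal control problems, Appl. Math. Optim. 32 (1995) 111–141.

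[14] K. Malanowski, H. Maurer, Sensitivity analysis for optimal control problems subject to higher order state constraints, Ann. Oper. Res. 101 (2001) 43–73.

[15] H. Maurer, On the minimum principle for optimal control problems with state constraints, Schriftenreihe des Rechenzentrums 41, Universität Münster, 1979.

[16] S. Mayboroda, V. Maz'ya, Regularity of solutions to the polyharmonic equation in general domains, Invent. Math. 196 (2014) 1–68.

[17] A. Megretski, S. Treil, Power distribution inequalities in optimization and robustness of uncertain systems, J. Math. Systems Estim. Control 3 (1993) 301–319.

[18] M. Passenbrunner, A. Shadrin, On almost everywhere convergence of orthogonal spline projections with arbitrary knots, J. Approx. Theory 180 (2014) 77–89.

[19] S.M. Robinson, Strongly regular generalized equations, Math. Oper. Res. 5 (1980) 43–62.

[20] A. Shadrin, The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture, Acta Math. 187 (2001) 59–137.

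[21] E.M. Stein, Interpolation of linear operators, Trans. Amer. Math. Soc. 83 (1956) 482–492.
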